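# Go Wide, Then How Narrow? The Price of Depth in Thin Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2020) show that a wide network of depth $n$ can be narrowed to width $m$ with error $O(\ell_B n/\sqrt m)$, where $\ell_B$ bounds the sensitivity of the output to each hidden layer. Their argument also covers residual networks, and it requires a width quadratic in the depth. We ask whether a better student could be thinner. For residual networks we determine the worst-case width, up to an arbitrarily small loss in the exponent. Under their hypothesis it is $n^2$, whatever the weights or training method of the student. If every run of consecutive layers is uniformly Lipschitz, it remains $n^2$ for the clipped ReLU, but falls to $n^{3/2}$ for activations with a Lipschitz derivative. If every layer is nonexpansive, it is $n$. The lower bounds come from a teacher that decodes an error-correcting code without amplifying any perturbation by more than a constant.

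## 1 Introduction

The method of Zhou et al. (2020) trains a wide teacher, makes a thin student imitate it layer by layer, and then fine-tunes the student. Its guarantee is proved by sampling $m$ teacher neurons in each layer and adding up the $n$ resulting errors. Error $\varepsilon$ thus costs width $(n/\varepsilon)^2$, so the certified student is much wider than it is deep.

There are two reasons to hope for a smaller width. Sampling errors have mean zero, which suggests that they should accumulate like $\sqrt n$. Moreover, the proof takes no credit for imitation or fine-tuning, which might let later layers repair earlier ones.

In this paper we examine both hopes for networks with skip paths, the kind on which the method is used. The answer depends on how stable the teacher is.

| Teacher | Worst-case width |
|---|---|
| Hidden-to-output maps are uniformly Lipschitz | $(n/\varepsilon)^2$ |
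| All runs of layers are uniformly Lipschitz; clipped ReLU | $(n/\varepsilon)^2$ |
| All runs of layers are uniformly Lipschitz; smooth activation | $(n/\varepsilon)^{3/2}+n/\varepsilon^2$ |
| Each layer is $1$-Lipschitz | $n/\varepsilon^2$ |

Sampling attains every row. No student improves on the first three rows by a fixed power of $n/\varepsilon$, or on the last by more than a constant. Our contributions are the lower bounds and the upper bound with exponent $3/2$.

Section 2 defines the networks and the narrowing procedure. Section 3 states the results, Section 4 discusses earlier work, and Section 5 concludes. Complete proofs are in the Appendix.

## 2 Algorithm

A teacher $B=\{B_1,\dots,B_n\}$ consists of blocks on $\mathbb R^d$,
$$B_i(z)=A_i(z)+\frac1M\sum_{j=1}^M a_{ij}\,\sigma(w_{ij}^\top z+b_{ij}),$$
where the skip path $A_i$ is affine. Taking $A_i=0$ gives a plain mean field block, and taking $A_i$ to be the identity gives a residual block. General $A_i$ also accommodates the linear maps that Zhou et al. insert between blocks.

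Write $B_{[i:j]}=B_j\circ\dots\circ B_i$ and call it a *segment*. The output is $B(x)=\pi(B_{[1:n]}(x))$, where $\pi$ is a fixed coordinate. For an input distribution $\mathcal D$, the discrepancy is
$$\mathbb D[S,B]=\big(\mathbb E_{x\sim\mathcal D}(S(x)-B(x))^2\big)^{1/2}.$$

**Narrowing by sampling.** Keep each $A_i$. Independently in each block, draw $m$ neurons uniformly with replacement, and use their average in place of the full average. Call the result $S^m$. This is the initialization analyzed by Zhou et al.

**Arbitrary students.** A *student with $K$ neurons* computes
$$y_j=\phi_j\big(\alpha_j(x,y_1,\dots,y_{j-1})\big),\qquad j=1,\dots,K,$$
and outputs $\alpha_{K+1}(x,y_1,\dots,y_K)$. Here the $\alpha_j$ are arbitrary real affine functions and the $\phi_j$ are arbitrary Borel functions. Every network of the form above with depth $n$ and width $m$ is a student with $nm$ neurons, however it was trained.

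## 3 Theoretical Analysis

### 3.1 Assumptions and Theoretical Results

Norms and Lipschitz constants are Euclidean unless marked otherwise.

**Assumption 1.** The activation $\sigma:\mathbb R\to[-1,1]$ is nondecreasing, nonconstant and $1$-Lipschitz. For a constant $L\ge1$, we have $\mathrm{Lip}(A_i),\|a_{ij}\|,\|w_{ij}\|\le L$.

We call $\sigma$ *smooth* if $\sigma'$ is Lipschitz, as it is for the sigmoid and $\tanh$. We also use the clipped ReLU $\sigma_0$ and a smooth activation $\sigma_1$:
$$\sigma_0(t)=\min\{t_+,1\},\qquad \sigma_1(t)=\frac{t_+^2}{1+t_+^2}.$$

**Assumption 2.** The teacher belongs to one of three classes $\mathsf{Non}\subset\mathsf{Seg}\subset\mathsf{Suf}$.

- $\mathsf{Suf}$: $\mathrm{Lip}(\pi\circ B_{[i:n]})\le L$ for all $i$. In particular $\ell_B\le L$.
- $\mathsf{Seg}$: $\mathrm{Lip}(B_{[i:j]})\le L$ for all $i\le j$.
- $\mathsf{Non}$: $\mathrm{Lip}(B_i)\le1$ for all $i$.

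#### Bounds for Thin Networks Obtained by Sampling

**Proposition 1.** *For every input $x$, the root mean square of $S^m(x)-B(x)$ over the sampling is at most*

1. *$L^2n/\sqrt m$, if $B\in\mathsf{Suf}$;*
2. *$C\big(\sqrt{n/m}+n/m^{2/3}\big)$, if $B\in\mathsf{Seg}$ and $\sigma$ is smooth, where $C=C(L,\sigma)$;*
3. *$L\sqrt{n/m}$, if $B\in\mathsf{Non}$.*

Part 1 is the bound of Zhou et al., and part 3 is a standard variance computation. Part 2 holds because smoothness preserves square-root cancellation over windows of $m^{1/3}$ layers.

#### Bounds for Every Thin Network

Let $W_{\mathcal C}(n,\varepsilon)$ be the least positive integer $m$ with the following property. For every depth-$n$ teacher in $\mathcal C$, with any $d$ and $M$, and for every $\mathcal D$, some student with $nm$ neurons has $\mathbb D\le\varepsilon$.

**Theorem 2 (Main Result).** *Fix $\sigma$ and $\gamma\in(0,1)$. For every sufficiently large $L$ there are $c,C>0$ such that the following hold for all $n\ge1$ and $0<\varepsilon\le10^{-4}$, with $X=n/\varepsilon$.*

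1. *If $\sigma$ is smooth, then $cX^{2-\gamma}\le W_{\mathsf{Suf}}\le CX^2$.*
2. *If $\sigma=\sigma_0$, then $cX^{2-\gamma}\le W_{\mathsf{Seg}}\le CX^2$.*
3. *If $\sigma$ is smooth, then $W_{\mathsf{Seg}}\le C(X^{3/2}+n/\varepsilon^2)$. If $\sigma=\sigma_1$, then also $W_{\mathsf{Seg}}\ge c(X^{3/2-\gamma}+n/\varepsilon^2)$.*
4. *For every $\sigma$, $cn/\varepsilon^2\le W_{\mathsf{Non}}\le Cn/\varepsilon^2$.*

Thus some stable teachers of depth $n$ need nearly $n^3$ student neurons at constant accuracy.

The idea is as follows. The input carries a codeword of about $n$ symbols. The teacher reads each symbol at amplitude about $1/n$, which takes about $n^2$ neurons. It then decodes one requested message bit, gaining amplitude from the redundancy of the code. The request is part of the input, so a student must fix its linear measurements before knowing which bit is wanted. It therefore has to collect nearly $n$ bits of information, at a cost of nearly $n^2$ neurons per bit.

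#### Bounded Data in Low Dimension

The hard inputs in Theorem 2 have many Gaussian coordinates of variance about one, so their norm is large. Some growth in dimension is unavoidable for bounded data: in fixed dimension, an $L$-Lipschitz function can be approximated at a cost independent of $n$. For students of finite precision, logarithmic dimension is enough.

**Theorem 3.** *Let $\sigma=\sigma_0$ and $\gamma\in(0,1)$. There is $L$ such that, for all large $n$, the following exist: a finite dataset in the unit ball of $\mathbb R^d$ with $d\le L\log n$, and at least $2^{n^{3-\gamma}}$ depth-$n$ teachers in $\mathsf{Seg}$ whose pairwise discrepancies on this dataset are at least $n^{-\gamma}$.*

A depth-$n$, width-$m$ network on $\mathbb R^d$ with $O(\log n)$ bits per parameter is described by $O(nm\log^3n)$ bits. Approximating all these teachers within $n^{-\gamma}/3$ by such networks therefore requires $m\ge cn^{2-\gamma}/\log^3n$.

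## 4 Related Work

Sampling neurons goes back to Maurey and to Barron (1993). Lee et al. (2017) compose such approximations through Lipschitz layers. The closest work is Zhou et al. (2020), whose upper bound we match for blocks with skip paths.

Adding errors across layers also produces the cubic depth factor in the log-covering numbers of Bartlett et al. (2017). Jacot (2025) obtains a pruning bound of this form for ResNets, using downstream Lipschitz constants. He also gives a first-order heuristic that would be quadratic for $n$ comparable layers. These works use different norms from ours. In our model, Theorems 2 and 3 show that the cubic count is the true one.

Faster rates are known under other conditions. Ye et al. (2020) obtain exponential decay in $m$ by greedy selection, at a rate depending on the teacher and the dataset. Wang et al. (2026) obtain polylogarithmic width for a fixed analytic teacher in fixed input dimension. Chizat (2025) finds sampling error $1/\sqrt{nm}$ when residual branches are scaled by $1/n$. Our branches have unit scale, and our constants are uniform over teachers and dimensions.

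Several ingredients of our proof are classical. We use product codes (Elias, 1954) and recursive soft-decision decoding in the spirit of Tanner (1981). We also use the information bound for the index problem (see Kremer et al., 1999), and Gaussian information bounds for linear sketches (see Price and Woodruff, 2012). The new step is a decoder that gains nearly a factor $n$ in amplitude, has bounded weights, and has all its segments uniformly Lipschitz.

## 5 Conclusion

For worst-case stable residual teachers, random sampling already achieves the best exponent, and imitation or fine-tuning cannot improve it. The exponent is $2$, $3/2$ or $1$, according to the stability and smoothness of the teacher.

Our lower bounds use the skip path, and we make no claim of optimality for plain blocks. The hard teachers are constructed rather than trained, and $L$ grows as $\gamma$ decreases. Finally, $\sigma_1''$ jumps at the origin, and we have not determined whether the exponent for $\mathsf{Seg}$ falls below $3/2$ for $\tanh$.

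## References

- Barron, A. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 1993.
- Bartlett, P., Foster, D., and Telgarsky, M. Spectrally-normalized margin bounds for neural networks. *NeurIPS*, 2017.
- Chizat, L. The hidden width of deep ResNets: Tight error bounds and phase diagram. arXiv:2509.10167, 2025.
- Elias, P. Error-free coding. *IRE Trans. Inf. Theory*, 1954.
- Jacot, A. Deep learning as a convex paradigm of computation: Minimizing circuit size with ResNets. arXiv:2511.20888, 2025.
- Kremer, I., Nisan, N., and Ron, D. On randomized one-round communication complexity. *Computational Complexity*, 1999.
- Lee, H., Ge, R., Ma, T., Risteski, A., and Arora, S. On the ability of neural nets to express distributions. *COLT*, 2017.
- Price, E. and Woodruff, D. Applications of the Shannon–Hartley theorem to data streams and sparse recovery. *ISIT*, 2012.
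- Tanner, R. M. A recursive approach to low complexity codes. *IEEE Trans. Inf. Theory*, 1981.
- Wang, H.-Y., Wang, M., and Ziyin, L. Width-independent compressibility of deep neural networks. arXiv:2608.21752, 2026.
- Ye, M., Wu, L., and Liu, Q. Greedy optimization provably wins the lottery. *NeurIPS*, 2020.
- Zhou, D., Ye, M., Chen, C., Meng, T., Tan, M., Song, X., Le, Q., Liu, Q., and Schuurmans, D. Go wide, then narrow: Efficient training of deep thin networks. *ICML*, 2020.

## Appendix A. Proof of Proposition 1

Let $z_i$ and $\hat z_i$ be the states of $B$ and $S^m$, and put $\xi_i=\hat z_i-B_i(\hat z_{i-1})$. Given the earlier layers, $\xi_i$ is the mean of $m$ independent centered vectors, each of norm at most $2L$ and second moment at most $L^2$. Hence
$$\mathbb E\|\xi_i\|^2\le L^2/m,\qquad \mathbb E\|\xi_i\|^4\le48L^4/m^2.$$
For $p<q$, set $G_i=B_{[i+1:q]}$, with $G_q$ the identity. Telescoping gives
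$$\hat z_q-B_{[p+1:q]}(\hat z_p)=\sum_{i=p+1}^q\big[G_i(\hat z_i)-G_i(\hat z_i-\xi_i)\big].\tag{1}$$

Part 1 follows by applying $\pi$ to (1) with $p=0$ and $q=n$. Part 3 follows by induction from
$$\mathbb E\|\hat z_i-z_i\|^2=\mathbb E\|B_i(\hat z_{i-1})-B_i(z_{i-1})\|^2+\mathbb E\|\xi_i\|^2.$$

For part 2, each Jacobian $DB_i$ is $\beta$-Lipschitz, with $\beta=L^3\,\mathrm{Lip}(\sigma')$. Let $G$ be a segment of at most $T$ blocks. Expand $DG(z)-DG(z')$ by changing one factor of the chain rule at a time. Each term is a difference of some $DB_j$ at points within distance $L\|z-z'\|$, multiplied on each side by a segment Jacobian. Thus $DG$ is $\beta L^3T$-Lipschitz.

If $q-p\le T$, the $i$-th term of (1) is therefore $DG_i(B_i(\hat z_{i-1}))\,\xi_i$ plus a remainder of norm at most $CT\|\xi_i\|^2$. The linear terms are martingale differences, so (1) has root mean square at most
$$C\big(\sqrt{T/m}+T^2/m\big).$$
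Take $T=\min\{n,\lfloor m^{1/3}\rfloor\}$, so that the first term dominates. Split the layers into at most $2n/T$ windows of length at most $T$. Telescope over the windows, passing each error through an $L$-Lipschitz suffix. The total is at most $Cn/\sqrt{Tm}$, which proves part 2. ∎

## Appendix B. Proof of Theorem 2

The upper bounds follow by integrating Proposition 1 over $\mathcal D$ and fixing a sample that is no worse than average.

For the lower bounds, fix a multiple $r$ of $10$ with $r^{\gamma/2}\ge16000$, and put $k=r/10$. From now on, constants $c,C$ depend only on $r$ and $\sigma$. Blocks are brought to a common width by repeating neurons, and teachers are padded to depth $n$ with identity blocks.

### B.1 The code

By the Gilbert–Varshamov bound, there is a map $\mathcal E:\{\pm1\}^k\to\{\pm1\}^r$ under which distinct messages have images differing in at least $k$ places. Indeed, a Hamming ball of radius $r/10$ has at most $2^{r/2}$ points, so codewords can be chosen greedily.

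Take the complete $r$-ary tree of height $J\ge0$. It has $N=r^J$ leaves, which form level $0$. A message $\mu\in\{\pm1\}^{[k]^J}$ assigns to each node $v$ of level $j$ an array $\mu^v\in\{\pm1\}^{[k]^j}$. The root receives $\mu$, and the children $v_1,\dots,v_r$ of $v$ receive the arrays defined by
$$(\mu^{v_t}_{\mathbf a})_{t\le r}=\mathcal E\big((\mu^v_{\mathbf a,i})_{i\le k}\big),\qquad \mathbf a\in[k]^{j-1}.$$
Each leaf $v$ receives a single bit, denoted $s_v$.

Given a request $\mathbf i=(i_1,\dots,i_J)$, call $\mu^v_{i_1,\dots,i_j}$ the *requested bit* of $v$. The requested bits of its children form a codeword $\mathcal E\nu$, and $\nu_{i_j}$ is the requested bit of $v$.

### B.2 One decoding gate

Fix $\Delta>0$, put $h_j=(r/40)^j\Delta$, and assume $h_J\le1/100$. For $j\geq1$, $u\in\mathbb R^r$ and $\iota\in\mathbb R^k$, define
$$F_i(u)=\max_{\nu:\nu_i=1}\ \min_{\nu':\nu'_i=-1}\tfrac14\langle\mathcal E\nu-\mathcal E\nu',u\rangle,$$
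$$f_j(u,\iota)=\max\Big\{-h_j,\ \max_{i\le k}\min\{h_j\iota_i,F_i(u)\}\Big\}.$$
Say that $\iota$ *selects* $i$ if $\iota_i=1$ and its other entries are $-1$. Call $(u,\iota)$ *valid for* $(\nu^*,i)$ if $\iota$ selects $i$ and
$$\|u-h_{j-1}\mathcal E\nu^*\|_\infty\le h_{j-1}/2.$$
For a valid input and any $\nu\ne\nu^*$,
$$\tfrac14\langle\mathcal E\nu^*-\mathcal E\nu,u\rangle\ge kh_{j-1}/4=h_j.$$
Hence $\nu^*_iF_i(u)\ge h_j$, and $f_j(u,\iota)=h_j\nu_i^*$.

Write $f_j$ as a formula in $Q=Q(r)$ affine forms, joined by $Q-1$ binary minima and maxima. On valid inputs, each form has absolute value at most $\frac r2\cdot\frac32h_{j-1}=30h_j$.

To evaluate the formula with neurons, we use a *rectifier at scale $h$*. This is a nondecreasing $1$-Lipschitz function $\varrho:\mathbb R\to\mathbb R$ with
$$|\varrho(t)-\min\{t,0\}|\le h/(2Q)\qquad\text{for }|t|\le100h.$$

**Lemma 4.** *For $0<h\le1/100$, some rectifier at scale $h$ is a composition of $\tau$ blocks on $\mathbb R$ with weights bounded by $C$, where:*

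- *(a) $\tau=1$ for $\sigma_0$;*
- *(b) $\tau\le C/h$ for $\sigma_1$;*
- *(c) $\tau\le C\log(1/h)$ for any smooth $\sigma$.*

*In (a) and (b) every block is $1$-Lipschitz. In (c) every suffix of the composition is $1$-Lipschitz.*

*Proof.* (a) Take $t-\sigma_0(t)$.

(b) The map $\phi(t)=t-\sigma_1(t)$ is nondecreasing and $1$-Lipschitz, and it fixes every $t\le0$. For $0<t\le1$ we have $0<\phi(t)\le t-t^2/2$, so $1/\phi(t)\ge1/t+1/2$. Its $\tau$-th iterate thus maps $[0,1]$ into $[0,2/\tau]$. Take $\tau=\lceil4Q/h\rceil$.

(c) Rescale the values of $\sigma$ affinely to obtain $\bar\sigma$ with limits $0$ and $1$. Consider
$$t\mapsto\int_0^{100}\bar\sigma(\Lambda(t+s))\,ds-100.$$
Its derivative is $\bar\sigma(\Lambda(t+100))-\bar\sigma(\Lambda t)\in[0,1]$. As $\Lambda\to\infty$, it tends to $\min\{t,0\}$ uniformly on $[-100,100]$.

Fix a large $\Lambda$. The Riemann sums of the integral are nondecreasing. Since $\sigma$ and $\sigma'$ are Lipschitz, the sums and their derivatives converge uniformly on $\mathbb R$. A fine Riemann sum, divided by a number slightly above $1$, is therefore a single block $\varrho_*$ that is a rectifier at scale $1$.

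Now implement $h\varrho_*(t/h)$ by $\lceil\log_2(1/h)\rceil$ multiplications with factors in $[1,2]$, followed by $\varrho_*$ and a multiplication by $h$. Every suffix contains the last multiplication and is $1$-Lipschitz. ∎

Using a rectifier at scale $h_j$, define $\tilde f_j$ by making the replacements
$$\min\{p,q\}\to p+\varrho(q-p),\qquad \max\{p,q\}\to p-\varrho(p-q).$$
Both new operations are nondecreasing in each argument and commute with a common shift of the arguments. They are therefore $1$-Lipschitz for the sup norm. Every coefficient of $u$ in the affine forms lies in $[-\frac12,\frac12]$, so for **all** arguments
$$|\tilde f_j(u,\iota)-\tilde f_j(u',\iota')|\le\tfrac12\|u-u'\|_1+h_j\|\iota-\iota'\|_\infty.\tag{2}$$
On valid inputs, induction through the formula shows that the arguments of $\varrho$ stay within $61h_j$ of zero, and that each operation adds error at most $h_j/(2Q)$. Thus
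$$|\tilde f_j(u,\iota)-h_j\nu_i^*|\le h_j/2.\tag{3}$$

### B.3 A stable decoder

The state is $(x,\rho,y)$. The data $x$ never change. There are registers $\rho=(\rho_0,\dots,\rho_J)$ with $\rho_j\in\mathbb R^r$, and scratch space $y\in\mathbb R^Q$. Inputs have $\rho=0$ and $y=0$.

Visit the tree depth first, with children before their parent. A node of level $j$ that is the $t$-th child of its parent writes to $\rho_{j,t}$. The root writes to $\rho_{J,1}$, which is the output coordinate.

- At a leaf $v$, apply $T$ *read blocks*. The $l$-th adds $g_{v,l}(x)$ to $\rho_{0,t}$. Here $g_{v,l}$ is a constant plus an average of neurons with weights bounded by $C$.
- At an internal node $v$ of level $j=j(v)$, apply a *gate*. It adds $\tilde f_j(\rho_{j-1},\iota_v(x))$ to $\rho_{j,t}$, and then sets $\rho_{j-1}$ and $y$ to zero. Here $\iota_v$ is linear.

A gate is implemented as follows. One affine block overwrites $y$ with the $Q$ forms. Each binary operation uses an affine block, a rectifier on one coordinate, and another affine block. A final affine block writes the result and clears $\rho_{j-1}$ and $y$. This makes $2Q$ affine blocks and $Q-1$ rectifiers. The total depth is at most $CN(T+\tau)$, where $\tau$ is the length of the longest rectifier.

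**Lemma 5.** *Suppose that for all $x,x'$,*
$$\sum_{v,l}|g_{v,l}(x)-g_{v,l}(x')|+\sum_{v\text{ internal}}h_{j(v)}\|\iota_v(x-x')\|_\infty\le\|x-x'\|.\tag{4}$$
*Then, with a constant $L\le C$, the teacher lies in $\mathsf{Seg}$ for rectifiers (a) and (b), and in $\mathsf{Suf}$ for rectifier (c).*

*Suppose also that, at an input $x$, every $\iota_v(x)$ selects $i_{j(v)}$ and every leaf satisfies $|\sum_l g_{v,l}(x)-\Delta s_v|\le\Delta/2$. Then $|B(x)-h_J\mu_{\mathbf i}|\le h_J/2$.*

*Proof.* Each register is zero before its node writes to it. By induction using (3), each node of level $j$ writes $h_j$ times its requested bit, up to error $h_j/2$. This proves the second claim.

For stability, first consider a run of read blocks and whole gates, started from two arbitrary states. The difference in $x$ is unchanged, and the difference in $y$ is unchanged or erased. Track
$$p_j=\|\rho_j-\rho_j'\|_1,\qquad \Phi_j=\sum_{i\le j}2^{i-j}p_i.$$
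A read block increases $p_0$ by at most its term in (4). By (2), a gate at level $i$ erases $p_{i-1}$ and increases $p_i$ by at most $p_{i-1}/2$ plus its term in (4). The transfer from $p_{i-1}$ to $p_i$ increases no $\Phi_j$.

Let $e_i$ be the sum of the level-$i$ terms in (4). It follows that
$$p_j^{\rm end}\le\Phi_j^{\rm end}\le\sum_{i\le j}2^{i-j}(p_i^{\rm start}+e_i).$$
By Young's convolution inequality and (4),
$$\|\rho^{\rm end}-\rho'^{\,\rm end}\|\le\|p^{\rm end}\|\le2\sqrt r\,\|\rho^{\rm start}-\rho'^{\,\rm start}\|+2\|x-x'\|.$$
The run is therefore $C$-Lipschitz, independently of its length and of $J$.

An arbitrary segment consists of such a run and at most two pieces of gates. The $2Q$ affine blocks of a gate are $C$-Lipschitz, using (4) for their dependence on $x$. In cases (a) and (b) its other blocks are $1$-Lipschitz, so every piece of a gate is $C$-Lipschitz.

In case (c), a suffix of the network consists of at most one suffix of a gate, followed by a run. Apart from those $2Q$ affine blocks, the gate suffix contains only whole rectifiers and at most one suffix of a rectifier. All of these are $1$-Lipschitz. ∎

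### B.4 A distribution that is hard for every student

**Lemma 6.** *Let $J\ge0$, $T\ge1$ and $h_J=12\varepsilon$. There are a teacher satisfying (4) and a distribution for which every student with $K$ neurons and $\mathbb D\le2\varepsilon$ has*
$$K+1\ge c\,T^2N^{3-\gamma/2}/\varepsilon^2.$$

*Proof.* Let $Z$ be standard Gaussian. The smooth function $b\mapsto\mathbb E\sigma(b+Z)$ is bounded and nonconstant, so its second derivative is nonzero at some $b$. Fix this $b$ and put
$$\psi(t)=\mathbb E\sigma(b+\sqrt{1+t}\,Z).$$
The heat equation gives $\psi'(0)\ne0$. Since $\Delta/T\le1$, the inverse function theorem provides a constant $\lambda=\lambda(\sigma)>0$ and a number $\kappa$ with
$$\psi(\kappa)-\psi(-\kappa)=\lambda\Delta/T,\qquad |\kappa|\le\min\{C\Delta/T,\ 1/2\}.$$

*The data.* Draw $\mu$ and $\mathbf i$ uniformly and independently. Give each internal node $v$ its own $k$ input coordinates $\iota_v$, selecting $i_{j(v)}$. For each leaf $v$, each $l\le T$ and each $p\le M/2$, include coordinates
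$$x^\pm_{v,l,p}\sim\mathcal N(0,1\pm\kappa s_v),$$
all independent given $\mu$ and $\mathbf i$.

*The teacher.* Put
$$g_{v,l}(x)=\frac2{\lambda M}\sum_{p\le M/2}\big[\sigma(b+x^+_{v,l,p})-\sigma(b+x^-_{v,l,p})\big].$$
Given $\mu$, the sum $\sum_lg_{v,l}$ has mean $\Delta s_v$ and variance $O(T/M)$. For large $M$, Chebyshev's inequality shows that all leaves are read within $\Delta/2$ with probability at least $7/8$.

By Cauchy–Schwarz, the first sum in (4) is at most $(2/\lambda)\sqrt{NT/M}\,\|x-x'\|$. The second is at most $\|x-x'\|$ times
$$\Big(\sum_{j=1}^Jr^{J-j}h_j^2\Big)^{1/2}=h_J\Big(\sum_{j=1}^J(1600/r)^{J-j}\Big)^{1/2}\le\sqrt2\,h_J.$$
So (4) holds for large $M$. Lemma 5 now gives
$$\Pr[\mu_{\mathbf i}B(x)\ge6\varepsilon]\ge7/8.\tag{5}$$

*The student.* The Gaussian coordinates $x^G$ enter a student only through its $K+1$ affine functions. Its output is therefore a function of $\mathbf i$ and $Y=Ux^G$, where $U$ is a fixed matrix with at most $K+1$ orthonormal rows.

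Given $\mu$, the vector $Y$ is a centered Gaussian whose covariance has eigenvalues $1+t_a$ with $|t_a|\le|\kappa|$. Its Kullback–Leibler divergence from the standard Gaussian is
$$\tfrac12\sum_a\big(t_a-\log(1+t_a)\big)\le(K+1)\kappa^2/2.$$
This also bounds the mutual information $I(\mu;Y)$. Since the message bits are independent,
$$\sum_{\mathbf a\in[k]^J}I(\mu_{\mathbf a};Y)\le I(\mu;Y)\le(K+1)\kappa^2/2.$$

Suppose that $(K+1)\kappa^2\le k^J/4$. The average information per bit is then at most $1/8$. By Pinsker's inequality, a uniform bit with information $I$ can be guessed with probability at most $\frac12+\sqrt{I/2}$. The request $\mathbf i$ is independent of $(\mu,Y)$, so Jensen's inequality gives
$$\Pr[\mu_{\mathbf i}S(x)>0]\le3/4.$$
Together with (5), this shows that $|S-B|\ge6\varepsilon$ with probability at least $1/8$. Then $\mathbb D^2\ge36\varepsilon^2/8>4\varepsilon^2$, a contradiction. Hence
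$$K+1>\frac{k^J}{4\kappa^2}\ge\frac{cT^2}{\varepsilon^2}\Big(\frac{r^3}{16000}\Big)^J\ge\frac{cT^2N^{3-\gamma/2}}{\varepsilon^2}.\qquad∎$$

### B.5 Choice of parameters

Whenever the teacher of Lemma 6 lies in $\mathcal C$ and has depth at most $n$, we obtain
$$W_{\mathcal C}\ge\frac{cT^2N^{3-\gamma/2}}{n\varepsilon^2}.\tag{6}$$
Note also that $1/h_j\le1/\Delta\le N/\varepsilon$.

**Part 4.** Take $J=0$ and $T=n$. There are no gates, and each read block has Lipschitz constant at most $\theta^{-1}:=1+C/\sqrt M$. Replace $B_i$ by
$$z\mapsto\theta^iB_i(\theta^{1-i}z).$$
The new blocks are nonexpansive and compute $\theta^nB$. For large $M$ we have $\theta^n\ge1/2$, so the weights remain bounded. A student within $\varepsilon$ of $\theta^nB$ rescales to one within $2\varepsilon$ of $B$. Lemma 6 gives $W_{\mathsf{Non}}\ge cn/\varepsilon^2$. By inclusion, this bound holds for all three classes.

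**Parts 1 and 2.** Use rectifier (c) or (a), respectively, and $T=1$. For $N\le n$ the depth is at most $C_1N\log X$, where $C_1\ge1$ is a constant.

If $n<C_1\log X$, part 4 suffices, because $n/\varepsilon^2=X^2/n$. Otherwise let $N$ be the largest power of $r$ not exceeding $n/(C_1\log X)$. Then (6) is at least
$$cn^{2-\gamma/2}\varepsilon^{-2}(\log X)^{-3}\ge cX^{2-\gamma}.$$

**Part 3.** Use rectifier (b) and $T=\lceil N/\varepsilon\rceil$. The depth is at most $C_2N^2/\varepsilon$.

If $n\varepsilon<C_2$, part 4 suffices, because $n/\varepsilon^2=X^{3/2}/\sqrt{n\varepsilon}$. Otherwise let $N$ be the largest power of $r$ not exceeding $\sqrt{n\varepsilon/C_2}$. Then (6) is at least
$$\frac{cN^{5-\gamma/2}}{n\varepsilon^4}\ge cX^{3/2-\gamma}.$$
Combining this with part 4 completes the proof. ∎

**Remark.** The lower bound in part 2 also holds for the ordinary ReLU with identity skip paths. The rectifier is $t-t_+$, and Lemma 6 works with $b=0$. Each affine block of a gate changes at most $C$ coordinates. Since $t=t_+-(-t)_+$, it is exactly a residual block with at most $C$ neurons and bounded weights.

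## Appendix C. Proof of Theorem 3

We use the decoder of Appendix B with rectifier (a), $T=1$, and new read blocks. Its depth is at most $CN$, so we may take $N=r^J$ within a constant factor of $n$. Put
$$q=\lfloor2\log_2N\rfloor,\qquad P=2^q,\qquad d_0=q+kJ\le Cq,\qquad \Delta=\frac{c_0}{Nq^2},$$
where $c_0$ is a small constant.

*The data.* The dataset consists of the $Pk^J$ points
$$x=(\xi,\iota_1,\dots,\iota_J)/\sqrt{d_0},$$
where $\xi\in\{0,1\}^q$ and each $\iota_j$ selects some $i_j$. These points lie in the unit ball. All nodes of level $j$ use the selector $\iota_j$. The full state has dimension $d_0+r(J+1)+Q=O(\log n)$.

*The read blocks.* Draw an independent uniform message $\mu(\xi)$ for every address $\xi$. Each leaf bit becomes a function $s_v(\xi)$, with Fourier coefficients
$$\hat s_v(R)=P^{-1}\sum_\xi s_v(\xi)(-1)^{\sum_{i\in R}\xi_i},\qquad R\subseteq[q].$$
Define
$$\omega(t)=1+2q\sum_{l=0}^{q-1}(-1)^{l+1}\Big[\sigma_0\Big(\frac{t-l}q\Big)-\sigma_0\Big(\frac{t-l-1}q\Big)\Big].$$
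This function is $2$-Lipschitz, has its breakpoints in $\{0,\dots,2q\}$, and equals $(-1)^t$ at $t=0,\dots,q$. Hence
$$G_v(\xi)=\sum_R\hat s_v(R)\,\omega\Big(\sum_{i\in R}\xi_i\Big)$$
extends $s_v$ to $\mathbb R^q$. We take $g_{v,1}=\Delta G_v$.

As functions of $x$, these neurons have incoming weights of norm at most $\sqrt{d_0/q}\le C$. By Parseval and Cauchy–Schwarz, their outgoing coefficients have absolute sum at most $4q^2\Delta\sqrt P\le1$. If there are $M_0$ neurons, split each one with coefficient $a\neq0$ into $\lceil M_0|a|\rceil$ equal copies. After padding, this gives an average of $2M_0$ neurons with outgoing weights at most $2$.

*Stability.* The breakpoints define at most $(2q+1)P$ hyperplanes, which cut $\mathbb R^q$ into $e^{O(q^2)}$ cells. On each cell,
$$\partial_iG_v=\sum_{R\ni i}c_R\,\hat s_v(R)=\sum_\xi\alpha_\xi s_v(\xi),$$
with deterministic coefficients $|c_R|\le2$. Parseval gives $\sum_\xi\alpha_\xi^2\le4$. Also $\sum_\xi\alpha_\xi=0$, because $R=\emptyset$ does not occur.

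For fixed $v$, the signs $s_v(\xi)$ are independent and identically distributed. Hoeffding's inequality therefore gives $\Pr[|\partial_iG_v|>t]\le2e^{-t^2/8}$. Take $t=Cq$ and a union bound over cells, coordinates and leaves. With probability at least $1/2$, every $G_v$ is $Cq^{3/2}$-Lipschitz.

On this event, since $\sum_{j\ge1}r^{J-j}h_j\le N\Delta$, the left side of (4) is at most
$$CN\Delta q^{3/2}\sqrt{d_0}\,\|x-x'\|\le Cc_0\|x-x'\|.$$
For small $c_0$, both (4) and $h_J\le1/100$ hold, so Lemma 5 applies.

*Counting.* The teacher outputs $h_J\mu(\xi)_{\mathbf i}$ up to error $h_J/2$ at each data point. Thus at least half of all sign patterns on the dataset are realized, with margin $h_J/2$, by teachers in $\mathsf{Seg}$.

A greedy packing selects $2^{cPk^J}$ of these patterns, any two of which differ on at least a quarter of the points. The corresponding teachers have pairwise discrepancy at least $h_J/2$. Finally, the choice of $r$ gives
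$$Pk^J\ge\tfrac12N^3\,10^{-J}\ge\tfrac12N^{3-\gamma/2},\qquad h_J=\frac{c_0\,40^{-J}}{q^2}\ge\frac{c_0N^{-\gamma/2}}{q^2}.$$
Since $N$ is within a constant factor of $n$, the theorem follows for large $n$. ∎
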